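\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\mleq}{\preccurlyeq}
\newcommand{\eps}{\varepsilon}
\newcommand{\argmin}{\mathop{\mathrm{arg}\,\mathrm{min}}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\excess}{\mathcal E}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A shorter analysis of ridge regression with random design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  This note gives a simpler proof of the bound of Mourtada and Rosasco on the expected excess risk of ridge regression, under the same assumptions and with the same constants.
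  The variance term is obtained by expanding a square, and the bias term by a scalar leave-one-out argument.
  Neither operator convexity nor concentration inequalities are needed.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a square-integrable random pair $(X,Y)\in\R^d\times\R$.
The \emph{risk} of a parameter $\theta\in\R^d$ is $L(\theta)=\E[(Y-\langle\theta,X\rangle)^2]$, and its \emph{excess risk} is $\excess(\theta)=L(\theta)-L(\theta^*)$, where $\theta^*$ minimizes $L$.
For a fixed $\lambda>0$, we study the \emph{ridge} estimator
\begin{equation}
  \label{eq:ridge}
  \wh\theta_\lambda
  =\argmin_{\theta\in\R^d}\bigg[\frac1n\sum_{i=1}^n(Y_i-\langle\theta,X_i\rangle)^2+\lambda\|\theta\|^2\bigg]
  =(\wh\Sigma_n+\lambda)^{-1}\,\frac1n\sum_{i=1}^nY_iX_i\,,
\end{equation}
where $\wh\Sigma_n=n^{-1}\sum_{i=1}^nX_iX_i^\top$ is the empirical counterpart of $\Sigma=\E[XX^\top]$.

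Mourtada and Rosasco~\cite{mourtada2022ridge} proved a bound on $\E[\excess(\wh\theta_\lambda)]$ that holds for all $n$ and $\lambda$ and has no logarithmic factor; it is restated as Theorem~\ref{thm:risk} below.
Their proof, the simplest we know of, treats the bias and the variance by two matrix leave-one-out computations, each closed by a Jensen inequality that rests on operator convexity of the inverse.
Here, the variance is bounded from the first two moments of $\wh\Sigma_n$ alone.
For the bias we use an idea of Zhang~\cite{zhang2003loo}: it is bounded by a training error, which is small because the estimator is a minimizer.
Section~\ref{sec:discussion} compares the two proofs and gives the origin of each ingredient.

\paragraph*{Notation.}
We identify a scalar $\lambda$ with the matrix $\lambda I$, and set throughout
\begin{equation*}
  A=\wh\Sigma_n+\lambda\,,\qquad B=\Sigma+\lambda\,,\qquad \kappa=\frac{R^2}{\lambda n}\,,
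\end{equation*}
with $R$ as in Assumption~\ref{ass:bounded}.
For symmetric matrices, $M\mleq N$ means that $N-M$ is positive semi-definite; for instance, $A^{-1}\mleq\lambda^{-1}$.
When $0\mleq M$, we write $\|v\|_M^2=\langle Mv,v\rangle$.

\section{Risk analysis}
\label{sec:analysis}

\paragraph*{Assumptions.}
We work under the two assumptions of~\cite{mourtada2022ridge}.

\begin{assumption}
  \label{ass:model}
  For some $\theta^*\in\R^d$ and $\sigma>0$, one has $\E[Y|X]=\langle\theta^*,X\rangle$ and $\mathrm{Var}(Y|X)\leq\sigma^2$.
\end{assumption}

\begin{assumption}
  \label{ass:bounded}
  For some $R>0$, one has $\|X\|\leq R$ almost surely.
\end{assumption}

The first one makes the noise $Y-\langle\theta^*,X\rangle$ orthogonal in $L^2$ to linear functions of $X$, so that
\begin{equation}
  \label{eq:excess}
  \excess(\theta)=\E[\langle\theta-\theta^*,X\rangle^2]=\|\theta-\theta^*\|_\Sigma^2
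  \qquad\text{for all }\theta\in\R^d.
\end{equation}
Both assumptions are in force in the three lemmas below.

\paragraph*{Proof of the risk bound.}
We first separate bias and variance in the usual way.
Let $\bar\theta=A^{-1}\wh\Sigma_n\theta^*$ be the ridge estimator computed from the noiseless responses $\langle\theta^*,X_i\rangle$.

\begin{lemma}[Error decomposition]
  \label{lem:decomposition}
  We have
  \begin{equation*}
    \E[\excess(\wh\theta_\lambda)]\leq\E[\excess(\bar\theta)]+\frac{\sigma^2}{n}\,\tr\big(\E[A^{-1}]\,\Sigma\big)\,.
  \end{equation*}
\end{lemma}

\begin{proof}
  By~\eqref{eq:ridge}, $\wh\theta_\lambda=\bar\theta+n^{-1}\sum_{i=1}^n\eps_iA^{-1}X_i$, where $\eps_i=Y_i-\langle\theta^*,X_i\rangle$.
  Given $X_1,\dots,X_n$, the $\eps_i$ are independent and centered, with variances at most $\sigma^2$.
  Hence $\wh\theta_\lambda$ has conditional mean $\bar\theta$ and conditional covariance matrix
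  \begin{equation*}
    C\mleq\frac{\sigma^2}{n}A^{-1}\wh\Sigma_nA^{-1}\mleq\frac{\sigma^2}{n}A^{-1}\,.
  \end{equation*}
  By~\eqref{eq:excess}, the conditional mean of $\excess(\wh\theta_\lambda)$ is $\excess(\bar\theta)+\tr(C\Sigma)$, and the claim follows.
\end{proof}

The variance term is controlled by expanding a square.

\begin{lemma}[Variance]
  \label{lem:variance}
  We have $\E[A^{-1}]\mleq(1+\kappa)B^{-1}$.
\end{lemma}

\begin{proof}
  The matrix $\Delta=A-B=\wh\Sigma_n-\Sigma$ is an average of $n$ independent centered matrices, so
  \begin{equation}
    \label{eq:second-moment}
    \E[\Delta^2]=\frac1n\Big(\E\big[\|X\|^2XX^\top\big]-\Sigma^2\Big)\mleq\frac{R^2}{n}\,\Sigma\,.
  \end{equation}
  Since $B=A-\Delta$ and $A^{-1}\mleq\lambda^{-1}$,
  \begin{equation}
    \label{eq:square}
    BA^{-1}B=A-2\Delta+\Delta A^{-1}\Delta\mleq A-2\Delta+\lambda^{-1}\Delta^2\,.
  \end{equation}
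  Taking expectations gives $B\,\E[A^{-1}]\,B\mleq B+\kappa\Sigma\mleq(1+\kappa)B$.
  It remains to multiply by $B^{-1}$ on the left and on the right.
\end{proof}

The bias term is controlled by adding the test point to the sample.

\begin{lemma}[Bias]
  \label{lem:bias}
  For every $\theta\in\R^d$, we have $\E[\excess(\bar\theta)]\leq(1+\kappa)^2\big(\excess(\theta)+\lambda\|\theta\|^2\big)$.
\end{lemma}

\begin{proof}
  Let $X_{n+1}$ be a further independent copy of $X$, and let $\wt\theta$ be the minimizer of
  \begin{equation*}
    F(w)=\sum_{i=1}^{n+1}\langle w-\theta^*,X_i\rangle^2+\lambda n\|w\|^2\,,
  \end{equation*}
  with residuals $r_i=\langle\wt\theta-\theta^*,X_i\rangle$.
  As $\wh\Sigma_n\theta^*=A\bar\theta$, the equation $\nabla F(\wt\theta)=0$ reads $nA(\bar\theta-\wt\theta)=r_{n+1}X_{n+1}$.
  Therefore
  \begin{equation}
    \label{eq:loo}
    \langle\bar\theta-\theta^*,X_{n+1}\rangle=\Big(1+\frac1n\langle A^{-1}X_{n+1},X_{n+1}\rangle\Big)\,r_{n+1}\,.
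  \end{equation}
  The factor in parentheses lies in $[1,1+\kappa]$ and $X_{n+1}$ is independent of $\bar\theta$, so~\eqref{eq:excess} gives $\E[\excess(\bar\theta)]\leq(1+\kappa)^2\,\E[r_{n+1}^2]$.
  Now $F$ is symmetric in $X_1,\dots,X_{n+1}$, so all the $r_i$ have the same distribution, and
  \begin{equation*}
    \E[r_{n+1}^2]\leq\frac{\E[F(\wt\theta)]}{n+1}\leq\frac{\E[F(\theta)]}{n+1}\leq\excess(\theta)+\lambda\|\theta\|^2\,.\qedhere
  \end{equation*}
\end{proof}

Inserting Lemmas~\ref{lem:variance} and~\ref{lem:bias} in Lemma~\ref{lem:decomposition} and taking the infimum over $\theta$ proves the result.

\begin{theorem}[Theorem~1 in~\cite{mourtada2022ridge}]
  \label{thm:risk}
  If Assumptions~\ref{ass:model} and~\ref{ass:bounded} hold, then for all $n\geq1$ and $\lambda>0$,
  \begin{equation}
    \label{eq:risk}
    \E[\excess(\wh\theta_\lambda)]
    \leq\Big(1+\frac{R^2}{\lambda n}\Big)^2\inf_{\theta\in\R^d}\big\{L(\theta)+\lambda\|\theta\|^2-L(\theta^*)\big\}
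    +\Big(1+\frac{R^2}{\lambda n}\Big)\frac{\sigma^2\,\tr[(\Sigma+\lambda)^{-1}\Sigma]}{n}\,.
  \end{equation}
\end{theorem}

\section{Discussion}
\label{sec:discussion}

\paragraph*{Comments on the proof.}
Two ingredients are shared with~\cite{mourtada2022ridge}: the error decomposition, and the addition of a point in the bias term.
Indeed,~\eqref{eq:loo} is the classical formula for leave-one-out residuals~\cite{wahba1990spline}, a scalar form of the Sherman--Morrison identity.
The following steps of that proof are no longer needed.
\begin{itemize}
\item \emph{Leave-one-out analysis of the variance} (Lemma~2 there).
  The additional point, the rank-one update, exchangeability and Jensen's inequality are all replaced by the two lines~\eqref{eq:second-moment} and~\eqref{eq:square}.
  These bound the whole matrix $\E[A^{-1}]$ rather than one trace, and only require $\E[\|X\|^2XX^\top]\mleq R^2\Sigma$.
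\item \emph{Operator convexity} (Lemma~5 there, used for both terms).
  For the bias, the chain of matrix inequalities ending with operator concavity of $x\mapsto x/(x+\lambda')$, where $\lambda'=\lambda n/(n+1)$, is replaced by $F(\wt\theta)\leq F(\theta)$.
\item \emph{The closed form of the approximation error} (Lemma~4 there).
  Since Lemma~\ref{lem:bias} holds for each $\theta$, the infimum in~\eqref{eq:risk} never has to be computed.
\end{itemize}
The dimension plays no role, and the proof applies equally in a separable Hilbert space, where $\Sigma$ has finite trace by Assumption~\ref{ass:bounded}.

\paragraph*{Comments on the bound~\eqref{eq:risk}.}
The following remark is not needed for Theorem~\ref{thm:risk}.
Let $\theta_\lambda=(\Sigma+\lambda)^{-1}\Sigma\theta^*$.
As observed in~\cite[Section~3]{mourtada2022ridge}, the first term of~\eqref{eq:risk} is too large for very regular $\theta^*$, and one would prefer a multiple of $\excess(\theta_\lambda)$.
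The estimates above also give such a bound:
\begin{equation}
  \label{eq:sharper}
  \E[\excess(\bar\theta)]\leq(1+\kappa)^2\big(1+\sqrt\kappa/2\big)^2\,\excess(\theta_\lambda)\,.
\end{equation}
To see this, let $S=\wh\Sigma_{n+1}$, $\mu=\lambda n/(n+1)$ and $u=\theta^*-\theta_\mu=\mu(\Sigma+\mu)^{-1}\theta^*$.
Then
\begin{equation*}
  \theta^*-\wt\theta=\mu(S+\mu)^{-1}\theta^*=u-(S+\mu)^{-1}(S-\Sigma)u\,.
\end{equation*}
Since $t/(t+\mu)^2\leq1/(4\mu)$ for $t\geq0$, it follows that
\begin{equation*}
  \|\wt\theta-\theta^*\|_S\leq\|u\|_S+\frac{\|(S-\Sigma)u\|}{2\sqrt\mu}\,.
\end{equation*}
Here $\E\|u\|_S^2=\excess(\theta_\mu)$, while~\eqref{eq:second-moment} for $n+1$ points gives $\E\|(S-\Sigma)u\|^2\leq\kappa\mu\,\excess(\theta_\mu)$.
By symmetry and the triangle inequality in $L^2$,
\begin{equation*}
  \E[r_{n+1}^2]=\E\|\wt\theta-\theta^*\|_S^2\leq\big(1+\sqrt\kappa/2\big)^2\excess(\theta_\mu)\,.
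\end{equation*}
Finally, $\excess(\theta_\mu)\leq\excess(\theta_\lambda)$ because $\mu/(t+\mu)\leq\lambda/(t+\lambda)$ for each eigenvalue $t$ of $\Sigma$, and~\eqref{eq:sharper} follows from~\eqref{eq:loo} as before.
If $\|\Sigma^{(1-r)/2}\theta^*\|\leq\rho$ with $0<r\leq2$, then $\excess(\theta_\lambda)\leq\rho^2\lambda^r$.
For $\lambda\geq R^2/n$, the bound~\eqref{eq:sharper} thus recovers the known order $\lambda^r$ of the bias~\cite{caponnetto2007optimal} on this whole range, whereas~\eqref{eq:risk} does so for $r\leq1$.

\paragraph*{Additional comments and references.}
The ingredients of the proof have precedents, and the contribution of this note is the short route they provide to~\eqref{eq:risk}.
Lemma~\ref{lem:bias} is in substance Zhang's leave-one-out bound for regularized least squares~\cite{zhang2003loo}, and the comparison of the objective at its minimizer and at a fixed parameter comes from there.
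That argument does not by itself produce the effective dimension $\tr[(\Sigma+\lambda)^{-1}\Sigma]$, which is why we apply it to noiseless responses only.

The equality in~\eqref{eq:square} is the standard second-order expansion of the inverse.
It is used for kernel ridge regression by Lin, Guo and Zhou~\cite{lin2017distributed}, and its expectation is taken in~\cite[Section~5.4]{rhee2026contact} in the context of volume sampling.
The quantity $\lambda\,\tr(\E[A^{-1}]\Sigma)$ is also the learning curve of Gaussian process regression with noise variance $\lambda n$.
Ferrari-Trecate, Williams and Opper~\cite{ferrari1999finite} bounded this curve by the error of a suboptimal predictor (see~\cite[Section~3]{sollich2002learning}), and their bound implies the trace inequality that we draw from Lemma~\ref{lem:variance}.
A comparison of the same type appears in the minimax analysis of~\cite{pathak2023noisy}.

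The proof in~\cite{mourtada2022ridge} builds on~\cite{mourtada2022logistic}, and a textbook account is given in~\cite[Section~7.6]{bach2024learning}.
A related stability analysis, which allows for a misspecified model, is due to Va\v{s}kevi\v{c}ius and Zhivotovskiy~\cite{vaskevicius2023suboptimality}.
Like these arguments, ours only controls the expected excess risk.
Bounds holding with high probability are derived from concentration inequalities in~\cite{caponnetto2007optimal,hsu2014ridge}.

\end{document}
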